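\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ad}{A_{\dagger}}

\title{The Landscape of Neural Collapse in Every Feature Dimension:\\ A Gaussian-to-Spherical Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weight-decayed cross-entropy loss with unconstrained features is known to have no spurious local minima when the feature dimension $d$ is at least the number of classes $K$. We analyze its landscape for all $d$. With an unpenalized bias and a fixed normalized weight decay, every second-order critical point is within an additive constant of the global minimum. The minimum is of order $\log K$, and the constant depends on neither $K$ nor $d$. As $K\to\infty$, the geometry of these points changes at an explicit dimension $d_c$ proportional to $\log K$. Below $d_c$ the class means follow an isotropic Gaussian law, even when $d$ is fixed. Above $d_c$ they concentrate on a sphere of explicit radius. In both phases the optimality gap tends to zero. At the transition it need not: for an interval of weight decays we construct local minima whose gap stays bounded away from zero. The proofs represent a critical point by a sum of Gaussians in $L^2(\R^d)$ and read the Hessian condition as near-equality in an uncertainty principle.
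\end{abstract}

\section{Introduction}

Late in the training of a deep classifier, the last-layer features of each class merge into one point, and these points and the classifier vectors form a regular simplex. Papyan, Han and Donoho \cite{papyan} named this \emph{Neural Collapse}. Its standard explanation uses the unconstrained feature model \cite{mixon,fang}, in which the features are free variables. For this model with cross-entropy, weight decay and a bias, Zhu et al.\ \cite{zhu} proved that when $d>K$ every critical point is a global minimizer or a strict saddle.

\paragraph{\emph{More Classes than Dimensions.}}
A simplex with $K$ vertices needs $K-1$ dimensions, far more than retrieval systems or language models have. The last question raised in \cite{zhu} is to determine the global optima and the landscape when $d\ll K$, where some form of uniformity is expected to replace the simplex. Their proof uses a null vector of the classifier and a tight convex relaxation, and neither is available for small $d$. The problem also comes to resemble the search for optimal codes, which typically has many local minima. One therefore wants to know how bad a local minimum can be, and what all local minima have in common.

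\paragraph{Contributions of This Work.}
We answer both questions for the model of \cite{zhu} with an unpenalized bias and a fixed normalized weight decay.
\begin{itemize}[leftmargin=*]
\item \textbf{\emph{A Landscape Theorem with No Condition on the Dimension.}} For all $K$ and $d$, the loss at every second-order critical point equals an explicit function $\Phi(K,d)$, of order $\log K$, up to an additive constant.
\item \textbf{\emph{Two Phases.}} There is a critical dimension $d_c$ proportional to $\log K$. Second-order critical points are asymptotically Gaussian below it and asymptotically of equal norm above it. On both sides their optimality gap vanishes.
\item \textbf{\emph{Spurious Minima at the Transition.}} For $d\sim d_c$ there can be local minima with a gap of constant order, so the first result cannot be improved in order.
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Results for the cross-entropy loss with unconstrained features.}
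\begin{tabular}{c|ccc}
\hline
 & Regularizer & Regime & Points described\\ \hline
\cite{zhu,shen} & weight decay & $d\ge K$ & all second-order critical points\\
\cite{wang,lu} & unit sphere & $d$ fixed, $K\to\infty$ & global minimizers\\
\cite{jiang,alcala} & unit sphere & zero-temperature limit & global minimizers\\
This paper & weight decay & all $d$ & all second-order critical points\\ \hline
\end{tabular}
\end{table}

\paragraph{Relationship to the Prior Arts.}
The landscape theorem of \cite{zhu} has been extended to $d=K$ \cite{shen}, to other losses \cite{zhou} and to normalized features \cite{yaras}, in each case with $d$ at least $K$. For many classes, Wang and Isola \cite{wang} and Lu and Steinerberger \cite{lu} constrain the features to a sphere and show that global minimizers become uniform on it. Liu et al.\ \cite{liu} propose such uniformity as the general form of Neural Collapse. Jiang et al.\ \cite{jiang} identify the zero-temperature global minimizers with softmax codes, and Alcala et al.\ \cite{alcala} determine these codes for $d+2\le K\le2d$. We know of no earlier result that controls all second-order critical points of this loss when $d\ll K$. Betser et al.\ \cite{betser} derive Gaussian low-dimensional projections of contrastive features from high-dimensional uniformity. Our Gaussian limit is of a different kind: it concerns the whole law and already holds for $d=1$.

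Several ingredients come from other fields. Mei et al.\ \cite{mei} showed that local optima of low-rank factorizations can all be nearly optimal below the rank at which they become exactly optimal. The energy \eqref{eq:energy} is, apart from the weight decay, the variational form of entropic self-transport of Feydy et al.\ \cite{feydy}. The unit vector $\psi$ that we attach to a configuration is the embedding studied by Lavenant et al.\ \cite{lavenant}, written with coherent states \cite{folland}. Averaging second variations to obtain a Laplacian is a classical device; see, e.g., \cite{radchenko}. Our polynomial filters are in the spirit of linear programming bounds, which Cohn and de Courcy-Ireland \cite{cohn} showed to be asymptotically sharp for Gaussian energy in a range of high-dimensional regimes.

\paragraph{Notations and Organizations.}
We write $\E_k=\frac1K\sum_{k=1}^K$ for the average over classes, and $\|\cdot\|$ for the Euclidean, Frobenius or $L^2$ norm. Section~\ref{sec:setup} sets up the problem, Section~\ref{sec:main} states the results, and Section~\ref{sec:conclusion} discusses their limits. All proofs are in the appendices.

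\section{The Problem Setup}\label{sec:setup}

\subsection{The Unconstrained Feature Model}

There are $K\ge2$ classes with $n$ samples each. The variables are classifier vectors $w_k\in\R^d$ (the rows of $W$), features $h_{k,i}\in\R^d$ and a bias $b\in\R^K$. The objective of \cite{zhu}, with no penalty on the bias, is
\begin{equation}\label{eq:f}
f(W,H,b)=\frac1{Kn}\sum_{k=1}^K\sum_{i=1}^n-\log\frac{e^{\ip{w_k}{h_{k,i}}+b_k}}{\sum_je^{\ip{w_j}{h_{k,i}}+b_j}}+\frac{\lambda_W}2\|W\|^2+\frac{\lambda_H}2\|H\|^2 .
\end{equation}
The substitution $(W,H)\mapsto(\alpha W,H/\alpha)$ shows that only the \emph{normalized weight decay}
\[
\lambda=K\sqrt{n\lambda_W\lambda_H}
\]
matters. We therefore take $\lambda_W=\lambda/K$ and $\lambda_H=\lambda/(Kn)$. We assume $0<\lambda<1$, which is the range in which the origin is not optimal, and put
\[
\rho=1-\lambda,\qquad \sigma^2=\frac{\rho}{1-\rho^2}.
\]
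The function $f$ is invariant under a common shift of the biases and is coercive modulo this shift, so it attains its minimum $f^\star$. A \emph{second-order critical point} is a point with $\nabla f=0$ and $\nabla^2f\succeq0$. Every local minimizer is one.

\subsection{The Form of the Critical Points}

The following preparatory fact lets us speak of one vector per class.

\begin{proposition}\label{prop:crit}
At any critical point of $f$ there are $x_1,\dots,x_K\in\R^d$ with $w_k=h_{k,i}=x_k$ for all $k,i$. Let $P_{kj}$ be the softmax probability of class $j$ on a sample of class $k$, and let $\tau_k=P_{kk}$. Then $P$ is doubly stochastic,
\begin{equation}\label{eq:crit}
P_{kj}=\sqrt{\tau_k\tau_j}\,e^{-\|x_k-x_j\|^2/2},\qquad \sum_jP_{kj}x_j=\rho x_k,\qquad f=\E_k\big[\lambda\|x_k\|^2-\log\tau_k\big],
\end{equation}
and $b_k=\frac12(\log\tau_k-\|x_k\|^2)$ up to a common shift.
\end{proposition}

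\section{Main Theoretical Results}\label{sec:main}

\subsection{The Landscape in Every Dimension}

Define
\[
\Phi(K,d)=\max_{0\le r\le\rho}\ \frac{\lambda}{1-r}\Big(\log K+\frac d2\log(1-r^2)\Big).
\]
Note that $\lambda\log K\le\Phi(K,d)\le\log K$.

\begin{theorem}[Uniformly Bounded Optimality Gap]\label{thm:gap}
For each $\lambda\in(0,1)$ there is a constant $C(\lambda)$ such that, for all $K\ge2$, $d\ge1$ and $n\ge1$, every second-order critical point of \eqref{eq:f} satisfies
\[
\Phi(K,d)\ \le\ f^\star\ \le\ f(W,H,b)\ \le\ \Phi(K,d)+C(\lambda).
\]
\end{theorem}

To a critical point we attach a unit vector $\psi\in L^2(\R^d)$, a weighted sum of Gaussians centered at the $x_k$. The Heisenberg inequality for $\psi$ turns out to say $\E_k\|x_k\|^2\le d\sigma^2$. The Hessian condition gives the reverse inequality, up to an error controlled by the $\tau_k$. When these are small, $\psi$ nearly attains equality and must be close to a Gaussian. In higher dimensions they are not small, and we first remove their contribution with a polynomial in the spherical Laplacian. The details are in Appendix~\ref{app:gap}.

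\paragraph{Remark.}
Every critical point with loss above $f^\star+C(\lambda)$ is a strict saddle. Any method that converges to a second-order critical point therefore attains the loss $(1+O(1/\log K))f^\star$, whatever the feature dimension.

\subsection{The Gaussian and Spherical Phases}

The function $R$ below increases from $0$ to $\infty$ on $[0,1)$. Set
\[
R(r)=\frac r{1+r}-\frac12\log(1-r^2),\qquad d_c=\frac{\log K}{R(\rho)} .
\]
The maximum defining $\Phi$ is attained at $r=\rho$ exactly when $d\le d_c$, and then $\Phi=\log K+\frac d2\log(1-\rho^2)$. Let $U(A,B)$ be the mean of $e^{-\|x-y\|^2/2}$ over independent uniform points $x,y$ on the spheres $\|x\|^2=A$ and $\|y\|^2=B$ of $\R^d$.

\begin{theorem}[Phase Transition]\label{thm:phases}
Fix $\lambda,\eta\in(0,1)$ and consider any second-order critical point of \eqref{eq:f}.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \textbf{Gaussian phase.} Let $d\le(1-\eta)d_c$, and let $\mu=\E_k\,\delta_{x_k}$. Then, with $C=C(\lambda,\eta)$,
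\[
f-\Phi\le\frac C{\log K},\qquad \big\|\mu*\cN(0,I_d)-\cN(0,\sigma^2I_d)*\cN(0,I_d)\big\|_{L^1}\le\frac C{\log K}.
\]
If $d$ is fixed and $K\to\infty$, then $\mu\to\cN(0,\sigma^2I_d)$ weakly and $f-\Phi=O\big((\log K)^{2+d/2}/K\big)$.
\item \textbf{Spherical phase.} Let $d\ge(1+\eta)d_c$. For large $K$, define $r_\circ,\tau_\circ,A_\circ$ by
\[
R(r_\circ)=\frac{\log K}d,\qquad \tau_\circ=\frac{\rho-r_\circ}{1-r_\circ},\qquad K\,U(A_\circ,A_\circ)=\frac{1-\tau_\circ}{\tau_\circ}.
\]
Then, as $K\to\infty$, uniformly in $d$, $n$ and the point,
\[
\E_k\Big[\big|\,\|x_k\|^2-A_\circ\big|+|\log\tau_k-\log\tau_\circ|\Big]\to0,\qquad f=\lambda A_\circ-\log\tau_\circ+o(1).
\]
\end{enumerate}
In both phases $f-f^\star\to0$ uniformly as $K\to\infty$.
\end{theorem}

The proof, in Appendix~\ref{app:phases}, refines the estimates behind Theorem~\ref{thm:gap}.

\paragraph{Remark.}
\begin{itemize}[leftmargin=*]
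\item \textbf{What Replaces the Simplex.} In the limit of \cite{wang,lu}, with $d$ fixed and $K\to\infty$, weight decay and a free bias do not produce a sphere. Even for $d=2$, every local minimizer fills the plane with a Gaussian cloud.
\item \textbf{Where Uniformity Holds.} Above $d_c$, equal norms and equal biases emerge without being imposed. The equation for $A_\circ$ says that a typical class receives the probability $\tau_\circ$ that it would receive if its competitors were spread uniformly over the sphere.
\end{itemize}

\subsection{Spurious Local Minima at the Critical Dimension}

\begin{theorem}[Sharpness]\label{thm:spurious}
There is $\lambda_0<1$ with the following property. For every $\lambda\in(\lambda_0,1)$ there is $c(\lambda)>0$ such that, for all large $K$, all $n$ and $d=\lceil d_c+(\log K)^{1/3}\rceil$, the function \eqref{eq:f} has a local minimizer with $f\ge f^\star+c(\lambda)$.
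\end{theorem}

The local minimizer lies in a thin shell. Moving a fixed fraction of the classes to a smaller shell would lower the loss by a constant, but a class that starts to move inward is pushed back. See Appendix~\ref{app:spurious}.

\section{Conclusion}\label{sec:conclusion}

Up to a constant in the loss, the benign landscape of \cite{zhu} survives in every feature dimension, and the constant can persist as $K\to\infty$ only when $d\sim d_c$. Three questions remain open.

\paragraph{Penalizing the Bias.} We use the unpenalized bias to make $P$ doubly stochastic. The theorems make no claim when the bias is penalized or absent.

\paragraph{Vanishing Weight Decay.} Our constants depend on $\lambda$, so the max-margin limit $\lambda\to0$ is not covered.

\paragraph{The Critical Window.} We expect Theorem~\ref{thm:spurious} to hold for all $\lambda\in(0,1)$, but we have proved it only for $\lambda$ close to $1$.

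\appendix

\paragraph{Notations and Organizations.}
Throughout the appendices,
\begin{gather*}
s=\log K,\qquad D=d-1,\qquad \Lambda=2/\lambda^2,\qquad G(x,y)=e^{-\|x-y\|^2/2},\\
A_k=\|x_k\|^2,\qquad t_{kj}=\ip{x_k}{x_j},\qquad \ell_k=-\log\tau_k,\qquad \bar\tau=\E_k\tau_k .
\end{gather*}
Positive constants $c,C$ depend only on $\lambda$ (and on $\eta$ in Appendix~\ref{app:phases}) and may change from line to line. Appendix~\ref{app:basics} collects the basic identities. The next three appendices prove the three theorems in order.

\section{Basics}\label{app:basics}

\subsection{Critical Points}

\begin{proof}[Proof of Proposition~\ref{prop:crit}]
Given $(W,b)$, all features of class $k$ are critical points of the same strictly convex function, so they equal a common $h_k$. Let $H$ now be the matrix with rows $h_k$. The equation $\nabla_bf=0$ says that the columns of $P$ sum to one, so $P$ is doubly stochastic. With $N=I-P$, the other two equations read $NW=\lambda H$ and $N^\top H=\lambda W$. Hence
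\[
\ip H{NW}=\lambda\|H\|^2=\lambda\|W\|^2,\qquad \ip W{NW}=\ip H{NH}=\lambda\ip WH .
\]
The matrix $P-P^\top$ has zero row and column sums, and $\log P_{kj}-\ip{h_k}{w_j}$ is a function of $k$ plus a function of $j$. Therefore
\[
J:=\frac12\sum_{k,j}(P_{kj}-P_{jk})(\log P_{kj}-\log P_{jk})=\sum_{k,j}(P_{kj}-P_{jk})\ip{h_k}{w_j}=\ip W{NH}-\ip H{NW}.
\]
It follows that
\[
J+\ip{W-H}{N(W-H)}=2\lambda\ip WH-2\ip H{NW}=-\lambda\|W-H\|^2 .
\]
Both terms on the left are nonnegative, the second because $\|P\|_{\rm op}\le1$. So $W=H$ and $P=P^\top$. Then $P_{kj}^2=P_{kj}P_{jk}=\tau_k\tau_je^{-\|x_k-x_j\|^2}$. The remaining claims follow from $NW=\lambda H$, from \eqref{eq:f}, and from computing $P_{kj}/P_{kk}$ in two ways.
\end{proof}

For $X=(x_1,\dots,x_K)$ and $a\in(0,\infty)^K$, define
\begin{equation}\label{eq:energy}
\cE(X,a)=\sum_{k,j}a_ka_jG(x_k,x_j)+\sum_k(\lambda A_k-2\log a_k-1).
\end{equation}
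Let $\iota(X,a)$ be the point with $w_k=h_{k,i}=x_k$ and $b_k=\log a_k-A_k/2$. Call $(X,a)$ \emph{normalized} if $P_{kj}=a_ka_jG(x_k,x_j)$ is doubly stochastic, and then write $\tau_k=a_k^2$. This condition is equivalent to $\nabla_a\cE=0$. By Proposition~\ref{prop:crit}, each critical point of $f$ is $\iota(X,a)$ for a normalized pair, up to a shift of the bias.

\begin{lemma}\label{lem:energy}
(i) $Kf(\iota(X,a))\le\cE(X,a)$. For a normalized pair both sides equal $\sum_k(\ell_k+\lambda A_k)$.

(ii) For any $(W,H,b)$, let $h_k$ be the class means and $x_k=(w_k+h_k)/2$. Then $Kf(W,H,b)\ge\min_a\cE(X,a)$.
\end{lemma}

\begin{proof}
(i) The cross-entropy of class $k$ is $\log\sum_ja_ka_jG(x_k,x_j)-2\log a_k$. Apply $\log u\le u-1$.

(ii) By convexity we may replace the features by their class means. The function $\cE(X,\cdot)$ is coercive, so it has a minimizer $a$, which is normalized. Let $P$ be its matrix. The inequality $\log\sum_je^{z_j}\ge\sum_jP_{kj}(z_j-\log P_{kj})$ bounds the sum of the $K$ cross-entropies from below by
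\[
-\frac12\sum_{k,j}P_{kj}\ip{h_k-h_j}{w_k-w_j}+\frac12\sum_{k,j}P_{kj}\|x_k-x_j\|^2-2\sum_k\log a_k\ \ge\ -2\sum_k\log a_k .
\]
Here the biases cancel because $P$ is doubly stochastic, and we used $\ip uv\le\|(u+v)/2\|^2$. Finally, $\|w_k\|^2+\|h_k\|^2\ge2A_k$.
\end{proof}

\begin{lemma}\label{lem:second}
At every critical point, $A_k\le\Lambda s$ and $0\le\ell_k\le2s$. At every second-order critical point, for all $k$ and $v\in\R^d$,
\begin{gather}
\sum_jP_{kj}\ip v{x_j-\rho x_k}^2+\lambda^2\tau_k\ip v{x_k}^2\ \ge\ (\rho-\tau_k)\|v\|^2,\label{eq:S}\\
\sum_{j\ne k}P_{kj}A_j\ \ge\ D(\rho-\tau_k),\label{eq:S2}\\
\sum_{j\ne k}P_{kj}\,(Dt_{kj}+t_{kj}^2-A_kA_j)\ \le\ 0.\label{eq:T}
\end{gather}
\end{lemma}

\begin{proof}
Since $P_{kj}\le G(x_k,x_j)$, Jensen's inequality and \eqref{eq:crit} give
\[
s\ge-\sum_jP_{kj}\log P_{kj}\ge\frac12\sum_jP_{kj}\|x_k-x_j\|^2\ge\frac{\lambda^2A_k}2 .
\]
Also $1=\sum_jP_{kj}\le Ka_k$, so $\ell_k\le2s$.

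By Lemma~\ref{lem:energy}(i), $\cE$ touches $Kf\circ\iota$ from above, so $\nabla\cE=0$ and $\nabla^2\cE\succeq0$. Replace $(x_k,a_k)$ by $(x_k+\epsilon v,\,a_ke^{\epsilon\beta})$. Half the second derivative of $\cE$ at $\epsilon=0$ is
\[
\sum_{j}P_{kj}\big(\beta+\ip v{x_j-x_k}\big)^2+\tau_k\beta^2-(\rho-\tau_k)\|v\|^2 .
\]
The choice $\beta=\lambda\ip v{x_k}$ gives \eqref{eq:S}. Summing \eqref{eq:S} over $D$ orthonormal vectors orthogonal to $x_k$ gives $\sum_{j\ne k}P_{kj}\|x_j^\perp\|^2\ge D(\rho-\tau_k)$, where $x_j^\perp$ is the projection onto their span. This implies \eqref{eq:S2}. For \eqref{eq:T}, multiply by $A_k$ and use $A_k\|x_j^\perp\|^2=A_kA_j-t_{kj}^2$ together with
\begin{equation}\label{eq:first}
\sum_{j\ne k}P_{kj}t_{kj}=(\rho-\tau_k)A_k ,
\end{equation}
which follows from \eqref{eq:crit}.
\end{proof}

\subsection{The Embedding into $L^2(\R^d)$}

For $x\in\R^d$ and $r\in[0,1)$, consider the unit vectors
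\[
e_x(z)=(2/\pi)^{d/4}e^{-\|z-x\|^2},\qquad \gamma_r(z)=(2\kappa/\pi)^{d/4}e^{-\kappa\|z\|^2},\qquad \kappa=\frac{1-r}{1+r}.
\]
Gaussian integration gives
\begin{equation}\label{eq:overlap}
\ip{e_x}{e_y}=G(x,y),\qquad \ip{e_x}{\gamma_r}=(1-r^2)^{d/4}e^{-(1-r)\|x\|^2/2}.
\end{equation}
For a normalized pair, set
\[
\psi=K^{-1/2}\sum_ka_ke_{x_k},\qquad Y_k(\varphi)=\sqrt K\,a_k\ip{e_{x_k}}\varphi .
\]
The vectors $a_ke_{x_k}$ have Gram matrix $P$, which is doubly stochastic and has operator norm one. Hence
\begin{equation}\label{eq:bessel}
\|\psi\|=1,\qquad Y_k(\psi)=1,\qquad \E_kY_k(\varphi)=\ip\psi\varphi,\qquad \E_kY_k(\varphi)^2\le\|\varphi\|^2 .
\end{equation}
Taking $\varphi=\gamma_r$ in the last inequality gives
\begin{equation}\label{eq:B}
\E_k\,\tau_ke^{-(1-r)A_k}\le K^{-1}(1-r^2)^{-d/2}\qquad(0\le r<1).
\end{equation}

\subsection{Rotations}

Let $d\ge2$ and $L=-\sum_{i<j}(z_i\partial_j-z_j\partial_i)^2$, the nonnegative spherical Laplacian. Its eigenvalues are $l(l+d-2)$ for $l=0,1,\dots$. Its kernel consists of the radial functions, and its least positive eigenvalue is $D$. Write $\Pi$ for the orthogonal projection onto radial functions. With $A=\|x\|^2$, $B=\|y\|^2$ and $t=\ip xy$, the operator $L$ in the variable $y$ commutes with functions of $B$ and acts on functions of $t$ by
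\begin{equation}\label{eq:L}
LF=Dt\,F'(t)-(AB-t^2)F''(t).
\end{equation}
Let $M(w)$ be the mean of $e^{w\omega_1}$ for $\omega$ uniform on the unit sphere. Then
\[
\ip{e_x}{\Pi e_y}=U(A,B)=e^{-(A+B)/2}M(\sqrt{AB}).
\]
Define $r(A)\in[0,1)$ and $g(A)$ by
\[
A=\frac{D\,r(A)}{1-r(A)^2},\qquad g(A)=D\,R(r(A))=(1-r(A))A-\frac D2\log(1-r(A)^2).
\]
Then $g(0)=0$ and $g'=1-r$. The number $\chi(A)=r(A)A$ is the nonnegative root of $t^2+Dt-A^2$.

We have $M'/M=I_{\nu+1}/I_\nu$ with $\nu=d/2-1$, where $I_\nu$ is the modified Bessel function. Amos \cite{amos} proved, for $\nu,w\ge0$, that
\[
\frac w{\nu+\frac12+\sqrt{w^2+(\nu+\frac32)^2}}\le\frac{I_{\nu+1}(w)}{I_\nu(w)}\le\frac w{\nu+\frac12+\sqrt{w^2+(\nu+\frac12)^2}} .
\]
The right side equals $r(w)$, so
\begin{equation}\label{eq:amos}
r(w)-1/D\le M'(w)/M(w)\le r(w).
\end{equation}
Integrating the upper bound, and using $\|\Pi e_x\|\ge\ip{e_x}{\gamma_{r(A)}}$, we get
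\begin{equation}\label{eq:U}
\sqrt{1-r(A)^2}\;e^{-g(A)}\le U(A,A)\le e^{-g(A)} .
\end{equation}
Two squared radii recur below: $A_\rho=D\sigma^2$, for which $r(A_\rho)=\rho$, and $\Ad$, defined by $g(\Ad)=s$.

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

Fix $\delta=\min\{1/(4\log(1+4\sqrt\Lambda)),\,1/R(\rho)\}$. We say that we are in the \emph{high-dimensional regime} if $d\ge\delta s$ and $K$ exceeds a constant depending on $\lambda$. In that regime $r(\Lambda s)$ and $r(\Ad)$ are at most $1-c$, and $s\le\Ad\le Cs$.

\subsection{Main Proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
\textbf{The lower bound.} At any critical point, Jensen's inequality and \eqref{eq:B} give
\[
\E_k[\ell_k+(1-r)A_k]\ge s+\tfrac d2\log(1-r^2).
\]
For $r\le\rho$, multiply by $\lambda/(1-r)\le1$ and use $\ell_k\ge0$. This gives $f\ge\Phi$, and so $f^\star\ge\Phi$.

\textbf{Low dimensions.} Now consider a second-order critical point. For bounded $K$, the upper bound follows from $f\le(2+\lambda\Lambda)s$. For $d\le\delta s$, Lemmas~\ref{lem:unc} and~\ref{lem:cover} give $f\le\Phi+Cs^2K^{-1/4}$.

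\textbf{High dimensions.} Put $r_k=r(A_k)$ and $\Delta_k=\rho-r_k-\tau_k(1-r_k)$. Lemma~\ref{lem:typical} provides a set $\cG$, omitting a fraction $O(s^{-3})$ of the classes, such that
\begin{equation}\label{eq:typical}
\E_k\mathbf 1_\cG\Delta_k^8\le Cs^{-4},\qquad \ell_k+g(A_k)\le s+C\quad(k\in\cG).
\end{equation}
In particular $A_k\le\Ad+C$ on $\cG$, since $g'\ge c$ on $[0,\Lambda s]$. Also, \eqref{eq:B} with $r=r(\Ad)$ gives
\begin{equation}\label{eq:tail}
\E_k\,\tau_k\,e^{(1-r(\Ad))(\Ad-A_k)}\le(1-r(\Ad)^2)^{-1/2}\le C .
\end{equation}

Let $A_*=\min\{\Ad,A_\rho\}\le Cs$ and $z_k=A_*-A_k$. We claim that
\begin{equation}\label{eq:z}
|z_k|\le C\big(1+s|\Delta_k|+s\tau_k\mathbf 1_{z_k>0}\big)\qquad(k\in\cG).
\end{equation}
Since $r/(1-r^2)$ is Lipschitz away from $r=1$, we have $|1-A_k/A_\rho|\le C|\rho-r_k|$. There are three cases.
\begin{itemize}[leftmargin=*]
\item If $z_k>0$, then $z_k/A_*\le1-A_k/A_\rho\le C(|\Delta_k|+\tau_k)$.
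\item If $z_k\le0$ and $A_*=\Ad$, then $|z_k|\le C$.
\item If $z_k\le0$ and $A_*=A_\rho$, then $0\le r_k-\rho\le|\Delta_k|$, so $|z_k|\le CA_*|\Delta_k|$.
\end{itemize}
This proves \eqref{eq:z}. Multiplying it by $|z_k|$ gives $z_k^2\le C(1+s^2\Delta_k^2+s\tau_k(z_k)_+)$. By \eqref{eq:tail}, $\E_k\tau_k(z_k)_+\le C$. Together with \eqref{eq:typical}, this yields
\begin{equation}\label{eq:z2}
\E_k\mathbf 1_\cG\,z_k^2\le Cs .
\end{equation}

The function $\Psi(A)=s-g(A)+\lambda A$ is convex, with $\Psi'(A)=r(A)-\rho$. So for $k\in\cG$,
\[
\ell_k+\lambda A_k\le\Psi(A_k)+C\le\Psi(A_*)+(\rho-r_k)z_k+C\le\Psi(A_*)+|\Delta_kz_k|+\tau_k(z_k)_++C .
\]
Average over $\cG$, using Cauchy--Schwarz with \eqref{eq:typical} and \eqref{eq:z2}. The other classes contribute $O(s\cdot s^{-3})$, and $\Psi(A_*)\ge0$. Hence $f\le\Psi(A_*)+C$. Finally $r_*=r(A_*)\le\rho$, and in both cases $A_*=A_\rho$ and $A_*=\Ad$ we have
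\[
\Psi(A_*)=\frac\lambda{1-r_*}\Big(s+\frac D2\log(1-r_*^2)\Big)\le\Phi-\frac12\log(1-\rho^2).\qedhere
\]
\end{proof}

\subsection{Supporting Lemmas}

Throughout this subsection we work at a second-order critical point.

\begin{lemma}[Near-Equality in the Uncertainty Principle]\label{lem:unc}
Let $\varepsilon^2=2\sigma^2(d+2s)\bar\tau$. Then $\|\psi-\gamma_\rho\|\le\varepsilon$,
\[
f\le\Phi+C(s+d)\varepsilon^2,\qquad\text{and}\qquad\big\|\mu*\cN(0,I_d)-\cN(0,(1+\sigma^2)I_d)\big\|_{L^1}\le2\varepsilon .
\]
\end{lemma}

\begin{proof}
Write $\gamma=\gamma_\rho$, $\kappa=(1-\rho)/(1+\rho)$ and $\bar A=\E_kA_k$. The Gaussian Poincar\'e inequality for the density $\gamma^2$, applied to $\psi/\gamma$, reads
\[
4\kappa\big(1-\ip\psi\gamma^2\big)\le\|(\nabla+2\kappa z)\psi\|^2 .
\]
We have $(\nabla+2\kappa z)e_x=2(x-(1-\kappa)z)e_x$, and $e_xe_y/G(x,y)$ is the density of $\cN(\frac{x+y}2,\frac14I_d)$. Thus
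\[
\ip{(\nabla+2\kappa z)e_x}{(\nabla+2\kappa z)e_y}=\frac{4G(x,y)}{(1+\rho)^2}\Big[(1+\rho^2)\ip xy-\rho(\|x\|^2+\|y\|^2)+\rho^2d\Big].
\]
Summing over pairs of classes with \eqref{eq:crit} gives
\[
1-\ip\psi\gamma^2\le\sigma^2\big[\rho d-(1-\rho^2)\bar A\big].
\]
On the other hand, summing \eqref{eq:S} over an orthonormal basis and averaging over $k$ gives
\[
\rho d-(1-\rho^2)\bar A\le d\bar\tau+\lambda^2\E_k\tau_kA_k\le(d+2s)\bar\tau .
\]
Since $0\le\ip\psi\gamma\le1$, we obtain $\|\psi-\gamma\|^2\le2(1-\ip\psi\gamma^2)\le\varepsilon^2$.

Let $y_k=Y_k(\gamma)$. By \eqref{eq:bessel}, $\E_k(y_k-1)^2\le\varepsilon^2$ and $2\E_k(1-y_k)\le\varepsilon^2$. By \eqref{eq:overlap},
\[
-2\log y_k=\ell_k+\lambda A_k-\big(s+\tfrac d2\log(1-\rho^2)\big)\le C(s+d).
\]
This lower bound on $y_k$ implies $y_k-1-\log y_k\le C(s+d)(y_k-1)^2$. Hence $-2\E_k\log y_k\le C(s+d)\varepsilon^2$, which gives the bound on $f$ because $s+\frac d2\log(1-\rho^2)\le\Phi$.

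Finally $\psi\gamma=\E_k\,y_kp_k$, where $p_k$ is the density of $\cN\big(\frac{x_k}{1+\kappa},\frac{I_d}{2(1+\kappa)}\big)$. Therefore
\[
\|\E_kp_k-\gamma^2\|_{L^1}\le\E_k|y_k-1|+\|(\psi-\gamma)\gamma\|_{L^1}\le2\varepsilon .
\]
After dilation by $1+\kappa$, the two laws are $\mu*\cN(0,\frac{I_d}{1+\rho})$ and $\cN(0,\sigma^2I_d)*\cN(0,\frac{I_d}{1+\rho})$. A further Gaussian convolution does not increase their distance.
\end{proof}

\begin{lemma}\label{lem:cover}
For every $u>0$, $\bar\tau\le K^{-1}e^{u^2/2}(1+4\sqrt{\Lambda s}/u)^d$. In particular, $\bar\tau\le K^{-1/4}$ if $d\le\delta s$.
\end{lemma}

\begin{proof}
The $x_k$ lie in a ball of radius $\sqrt{\Lambda s}$. By the volumetric covering bound, they split into at most $(1+4\sqrt{\Lambda s}/u)^d$ groups of diameter at most $u$. If $k$ maximizes $a_k$ in a group $S$, then $1\ge\sum_{j\in S}P_{kj}\ge e^{-u^2/2}\sum_{j\in S}\tau_j$. Sum over the groups. For the last claim take $u=\sqrt s$.
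\end{proof}

The remaining lemmas assume the high-dimensional regime. Put $Q=L/(Ds)$. For a polynomial $p$, define its \emph{symbol} $p^\sharp$ by
\[
\ip{e_x}{p(Q)e_y}=G(x,y)\,p^\sharp(x,y).
\]
Rotating $e_y$ is the same as rotating $y$, so $p(Q)$ may be applied to $G(x,y)$ in the variable $y$. By \eqref{eq:L}, the symbol of $Q$ itself is
\[
q=q(x,y)=\frac{Dt+t^2-AB}{Ds}.
\]
For $A,B\le\Lambda s$ this is bounded, and $q\le\sqrt{AB}/s$, with equality when $x=y$. Write $q_{kj}=q(x_k,x_j)$.

\begin{lemma}\label{lem:symbol}
Let $A,B\le\Lambda s$. Let $p$ have bounded degree and bounded coefficients, and a zero of order at least $m\ge1$ at a bounded point $z_0$. Then
\[
|p^\sharp-p(q)|\le Cs^{-1/2}\big(|q-z_0|+s^{-1/2}\big)^{m-1}.
\]
\end{lemma}

\begin{proof}
Fix $A$ and $B$. Since $G=e^{t-(A+B)/2}$, \eqref{eq:L} gives $p^\sharp=p(\mathcal Q)1$, where
\[
\mathcal Q=\frac{Dt(1+\partial_t)-(AB-t^2)(1+\partial_t)^2}{Ds}=q+q_1\partial_t+q_2\partial_t^2 .
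\]
Here $q,q_1,q_2$ are quadratic polynomials in $t/s$ with bounded coefficients. Fix the value $t_0$ of interest, put $q_0=q(t_0)$, and substitute $t=t_0+\sqrt s\,\zeta$. Then $\sqrt s\,(\mathcal Q-q_0)$ is a second-order differential operator in $\zeta$ whose coefficients are quadratic polynomials with bounded coefficients. So $(\mathcal Q-q_0)^i1=O(s^{-i/2})$ at $\zeta=0$ for each fixed $i$. Expanding $p$ around $q_0$ gives
\[
|p^\sharp-p(q_0)|\le C\sum_{i\ge1}s^{-i/2}|p^{(i)}(q_0)|.
\]
It remains to use $|p^{(i)}(q_0)|\le C|q_0-z_0|^{(m-i)_+}$.
\end{proof}

Inequality \eqref{eq:T} says that the off-diagonal part of $\ip\psi{Q\psi}$ is nonpositive. Without the diagonal part, this would force $\psi$ to be radial. The next lemma filters the diagonal out.

\begin{lemma}[Angular Uniformity]\label{lem:filter}
We have
\[
\E_k\sum_{j\ne k}P_{kj}\,q_{kj}^8\le Cs^{-4},\qquad \E_k\big(Y_k(\Pi\psi)-(1-\tau_k)\big)^2\le Cs^{-3}.
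\]
\end{lemma}

\begin{proof}
Define
\[
\beta_k=\max\{A_k/s,\tfrac12\}\in[\tfrac12,\Lambda],\qquad F_k(z)=\big(1-(z/\beta_k)^7\big)^7,\qquad \varphi=K^{-1/2}\sum_ka_kF_k(Q)e_{x_k}.
\]
Since $F_k(0)=1$, we have $\Pi\varphi=\Pi\psi$. Also
\begin{equation}\label{eq:form}
\ip\varphi{Q\varphi}=\E_k\sum_jP_{kj}\,(zF_kF_j)^\sharp(x_k,x_j).
\end{equation}

\emph{Diagonal terms.} If $A_k\ge s/2$, then $q_{kk}=\beta_k$ is a zero of order $7$ of $F_k$. Lemma~\ref{lem:symbol} then gives $F_k^\sharp=O(s^{-7/2})$ and $(zF_k^2)^\sharp=O(s^{-7})$ at $(x_k,x_k)$. If $A_k<s/2$ these symbols are bounded, and \eqref{eq:B} with $r=0$ gives
\begin{equation}\label{eq:small}
\E_k\,\tau_k\mathbf 1_{A_k<s/2}\le K^{-1/2}.
\end{equation}
So the diagonal contributes $O(s^{-7})$ to \eqref{eq:form}.

\emph{Off-diagonal terms.} The polynomial $p_{kj}(z)=z-zF_k(z)F_j(z)$ vanishes to order $8$ at $0$. We claim that $p_{kj}(q)\ge\Lambda^{-7}q^8$ for $q=q_{kj}$. Put $u=(q/\beta_k)^7$ and $v=(q/\beta_j)^7$, so that $F_k(q)F_j(q)=[(1-u)(1-v)]^7$.
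\begin{itemize}[leftmargin=*]
\item If $q<0$, then $F_k(q)F_j(q)\ge1+|u|\ge1+(|q|/\Lambda)^7$.
\item If $q\ge0$, then $uv\le1$, because $q\le\sqrt{\beta_k\beta_j}$. So $uv\le\frac{u+v}2$ and $(1-u)(1-v)\le1-\frac{u+v}2$. Since $7$ is odd, $1-F_k(q)F_j(q)\ge\min\{\frac{u+v}2,1\}\ge(q/\Lambda)^7$.
\end{itemize}
This proves the claim. By Lemma~\ref{lem:symbol} and Young's inequality, $p_{kj}^\sharp(x_k,x_j)\ge c\,q_{kj}^8-Cs^{-4}$.

Now insert $(zF_kF_j)^\sharp=q_{kj}-p_{kj}^\sharp$ in \eqref{eq:form}, and use $\sum_{j\ne k}P_{kj}q_{kj}\le0$ from \eqref{eq:T}. We obtain
\[
\ip\varphi{Q\varphi}+c\,\E_k\sum_{j\ne k}P_{kj}\,q_{kj}^8\le Cs^{-4}.
\]
Both terms are nonnegative, which proves the first assertion. The least positive eigenvalue of $Q$ is $1/s$, so $\|\varphi-\Pi\psi\|^2\le Cs^{-3}$.

By \eqref{eq:bessel}, it now suffices to prove the second assertion with $Y_k(\Pi\psi)$ replaced by $Y_k(\varphi)$. We have
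\[
Y_k(\varphi)-(1-\tau_k)=\tau_kF_k^\sharp(x_k,x_k)+\sum_{j\ne k}P_{kj}\big(F_j^\sharp(x_k,x_j)-1\big).
\]
The first term has mean square $O(s^{-7})$ by the diagonal estimates. Lemma~\ref{lem:symbol} gives $|F_j^\sharp-1|\le C(|q_{kj}|+s^{-1/2})^7$. So the second term has mean square $O(s^{-4})$, by Jensen's inequality and the first assertion.
\end{proof}

\begin{lemma}[Typical Classes]\label{lem:typical}
There is a set $\cG$, omitting a fraction $O(s^{-3})$ of the classes, for which \eqref{eq:typical} holds.
\end{lemma}

\begin{proof}
\emph{Interacting classes have similar norms.} Let $\theta=d^{-1/2}$ and $\vartheta^2=(1-\theta)/(1+\theta)$. The dilation $(S\varphi)(z)=\vartheta^{d/2}\varphi(\vartheta z)$ is unitary, and
\[
\ip{e_x}{Se_y}=G(x,y)\,(1-\theta^2)^{d/4}\exp\Big(\tfrac\theta2(A-B)-\big(1-\sqrt{1-\theta^2}\big)t\Big).
\]
We have $\ip\psi{S\psi}\le1$ and $\theta^2|t_{kj}|\le\Lambda/\delta$. By the symmetry of $P$, it follows that
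\[
\E_k\sum_jP_{kj}\,e^{|A_k-A_j|/(2\sqrt d)}\le C .
\]
With Lemma~\ref{lem:filter} and Jensen's inequality, this shows that
\[
\xi_k=\sum_{j\ne k}P_{kj}\Big(\sqrt s\,|q_{kj}|+\frac{|A_k-A_j|}{\sqrt d}\Big)\qquad\text{satisfies}\qquad \E_k\xi_k^8\le C.
\]

\emph{The size of $\Delta_k$.} With $w=\sqrt{AB}$, we have $Dsq=(t-\chi(w))(t+\chi(w)+D)$. The second factor is at least $D/2$, because $t\ge-w$ and $\chi(w)+D/2\ge w$. Moreover $\chi(w)$ is $(1/D)$-Lipschitz as a function of $w^2$. Therefore
\[
|t_{kj}-r_kA_k|\le2s|q_{kj}|+A_k|A_k-A_j|/D .
\]
By \eqref{eq:first}, $A_k\Delta_k=\sum_{j\ne k}P_{kj}(t_{kj}-r_kA_k)$. Hence
\begin{equation}\label{eq:Delta}
A_k|\Delta_k|\le C\sqrt s\,\xi_k .
\end{equation}

\emph{The set $\cG$.} For a small constant $c_0$, discard the classes that satisfy one of the conditions
\[
\xi_k>c_0\sqrt s;\qquad \tau_k>\rho/2\ \text{ and }\ A_k<s/2;\qquad |Y_k(\Pi\psi)-(1-\tau_k)|>\lambda/4 .
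\]
By Markov's inequality, \eqref{eq:small} and Lemma~\ref{lem:filter}, they form a fraction $O(s^{-3})$. Let $\cG$ consist of the rest, and take $k\in\cG$. If $\tau_k>\rho/2$, then $A_k\ge s/2$. Otherwise \eqref{eq:S2} gives $D\rho/2\le A_k+\sqrt d\,\xi_k$, so $A_k\ge D\rho/4$ once $c_0$ is small. In either case \eqref{eq:Delta} gives $|\Delta_k|\le C\xi_k/\sqrt s$, with $C$ independent of $c_0$. This proves the first part of \eqref{eq:typical}.

Decreasing $c_0$, we may assume $|\Delta_k|\le\lambda/2$ on $\cG$. Then $1-\tau_k\ge(1-\tau_k)(1-r_k)=\lambda+\Delta_k\ge\lambda/2$, so $Y_k(\Pi\psi)\ge\lambda/4$. By Cauchy--Schwarz and \eqref{eq:U},
\[
(\lambda/4)^2\le Y_k(\Pi\psi)^2\le K\tau_k\|\Pi e_{x_k}\|^2\le e^{s-\ell_k-g(A_k)} .
\]
This is the second part.
\end{proof}

\section{Proof of Theorem~\ref{thm:phases}}\label{app:phases}

\subsection{The Gaussian Phase}

\begin{proof}[Proof of Theorem~\ref{thm:phases}(a)]
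Here $d=O(s)$, so by Lemma~\ref{lem:unc} it suffices to show that $\bar\tau=O(s^{-3})$. This is trivial for bounded $K$, and it follows from Lemma~\ref{lem:cover} if $d\le\delta s$. In the high-dimensional regime,
\[
g(\Ad)-g(A_\rho)=s-DR(\rho)\ge\eta s .
\]
Since $0<g'\le1$, we get $\Ad\ge A_\rho+\eta s$ and $A_*=A_\rho$. By \eqref{eq:z}, \eqref{eq:typical} and Markov's inequality, the classes with $A_k>A_\rho+\eta s/2$ form a fraction $O(s^{-3})$. By \eqref{eq:tail}, the other classes contribute at most $Ce^{-cs}$ to $\bar\tau$.

For fixed $d$, Lemma~\ref{lem:cover} with $u=1$ gives $\bar\tau=O(s^{d/2}/K)$, and Lemma~\ref{lem:unc} gives the stated rate. The $L^1$ bound implies pointwise convergence of the characteristic function of $\mu$, hence weak convergence.
\end{proof}

\subsection{The Spherical Phase}

\begin{proof}[Proof of Theorem~\ref{thm:phases}(b)]
Take any sequence of second-order critical points with $K\to\infty$ and $d\ge(1+\eta)d_c$. This is in the high-dimensional regime. Convergence in probability will refer to a uniformly random class $k$. Since $DR(r(\Ad))=s$, we have $r(\Ad)=r_\circ+o(1)\le\rho-c$. So $A_*=\Ad$ and $c\le\tau_\circ\le\rho$. By \eqref{eq:amos} and \eqref{eq:U}, $U(A,A)$ decreases strictly from $1$ to $0$, so $A_\circ$ is well defined.

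\textbf{The probabilities $\tau_k$.} By definition $\tau_k=(\rho-r_k-\Delta_k)/(1-r_k)$. From \eqref{eq:typical}, \eqref{eq:z2} and $r'\le1/D$, we get $\tau_k-\tau_\circ\to0$ in probability. On $\cG$ we have $A_k\le\Ad+C$, hence $r_k\le\rho-c$. By \eqref{eq:typical}, therefore, $\tau_k\ge c$ outside a fraction $O(s^{-3})$ of the classes. On the exceptional classes $A_k$ and $\ell_k$ are $O(s)$. Using \eqref{eq:tail} on the others, we conclude that
\begin{equation}\label{eq:ui}
\E_k\big[(A_k-\Ad)^2+\ell_k^2\big]\le C .
\end{equation}

\textbf{The norms.} Let $S$ be any set of classes with $|S|/K\to1$. Dropping the classes outside $S$ changes $\psi$ by a vector of squared norm at most $1-|S|/K$. So \eqref{eq:bessel} and Lemma~\ref{lem:filter} give
\begin{equation}\label{eq:selfcons}
a_k\sum_{j\in S}a_jU(A_k,A_j)-(1-\tau_\circ)\to0\quad\text{in probability}.
\end{equation}
Choose $S$ so that, uniformly on $S$, $\tau_k=\tau_\circ+o(1)$ and $A_k\in I=[\Ad-\sqrt s,\Ad+\sqrt s]$. For $A,B\in I$, \eqref{eq:amos} gives
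\[
\partial_A\log U(A,B)=-\frac12+\frac12\sqrt{\frac BA}\,\frac{M'}M(\sqrt{AB})\in\Big[-\frac12,-\frac\lambda4\Big].
\]
Thus $A\mapsto\log\sum_{j\in S}a_jU(A,A_j)$ has slope at most $-\lambda/4$ on $I$. By \eqref{eq:selfcons}, its values at the $A_k$ agree up to $o(1)$ for all but $o(K)$ classes. Hence there are a number $A'\in I$ and a set $S'\subset S$ with $|S'|/K\to1$ such that $A_k=A'+o(1)$ uniformly on $S'$.

Applying \eqref{eq:selfcons} to $S'$ gives $K\tau_\circ U(A',A')=1-\tau_\circ+o(1)$. By \eqref{eq:amos}, $\log U(A,A)$ has slope at most $-\lambda$ on $[A'-1,A'+1]$, so $A'-A_\circ\to0$. We have shown that $A_k-A_\circ$ and $\ell_k+\log\tau_\circ$ tend to zero in probability. By \eqref{eq:ui}, $A_\circ-\Ad$ is then bounded and both variables are bounded in mean square. So they tend to zero in mean.

The formula for $f$ now follows from \eqref{eq:crit}. It applies in particular to global minimizers, so $f-f^\star\to0$.
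\end{proof}

\section{Proof of Theorem~\ref{thm:spurious}}\label{app:spurious}

Let $\rho\le1/3$ be small enough for Lemma~\ref{lem:hole}, let $K$ be large, and let $d=\lceil d_c+s^{1/3}\rceil$. Then $g(A_\rho)-g(\Ad)=DR(\rho)-s\asymp s^{1/3}$. Since $\lambda\le g'\le1$ on $[0,A_\rho]$, we get $A_\rho-\Ad\asymp s^{1/3}$ and $s\le\Ad\le s/\lambda$. Put
\[
A_-=\Ad-s^{1/4},\qquad A_+=\Ad+2/\lambda\ \le\ \min\{2s,D\sigma^2\}.
\]
By \eqref{eq:U},
\begin{equation}\label{eq:inner}
K\,U(A_-,A_-)\ge c\,e^{\lambda s^{1/4}} .
\end{equation}

\subsection{Main Proof}

\begin{proof}[Proof of Theorem~\ref{thm:spurious}]
Let $(X,a)$ minimize the coercive function $\cE$ subject to $A_k\ge A_-$ for all $k$. The pair is normalized, because $a$ is unconstrained. Each $x_k$ minimizes $\sum_{j\ne k}a_jG(\cdot,x_j)$ on its own sphere, so the spherical Laplacian of this function is nonnegative at $x_k$. By \eqref{eq:L}, this is \eqref{eq:T}.

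\textbf{The classes lie in a thin shell.} The terms of $\cE$ that depend on $(x_k,a_k)$ sum to $2-\tau_k+\ell_k+\lambda A_k$. Replace $(x_k,a_k)$ by $(x,1)$, with $x$ uniform on the sphere $\|x\|^2=\Ad$. By \eqref{eq:U},
\[
\sum_ja_jU(\Ad,A_j)=\sqrt K\ip{\Pi e_x}\psi\le\sqrt{K\,U(\Ad,\Ad)}\le1 .
\]
So the new terms have mean at most $3+\lambda\Ad$, and minimality gives $\ell_k+\lambda A_k\le\lambda A_+$. It follows that $A_k\le A_+$ and $A_-\le\ell_k+A_k\le A_+$, that is,
\[
e^{-A_+/2}\le a_ke^{-A_k/2}\le e^{-A_-/2}.
\]
Hence the probability weights $\nu_k\propto a_ke^{-A_k/2}$ satisfy $\nu_k\le K^{-1+o(1)}$. Also $\nu_k\nu_je^{t_{kj}}\propto P_{kj}$, so \eqref{eq:T} allows us to apply Lemma~\ref{lem:hole}.

\textbf{No constraint is active.} Suppose that $A_k=A_-$ for some $k$. By Lemma~\ref{lem:hole} and \eqref{eq:inner},
\[
\frac1{a_k}=\sum_ja_jG(x_k,x_j)\ge\frac K2e^{-(A_-+A_+)/2}M(A_-)\ge c\,e^{(\lambda-1/2)s^{1/4}} .
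\]
In particular $\tau_k=O(1/s)$. Let $\bar t=(1-\tau_k)^{-1}\sum_{j\ne k}P_{kj}t_{kj}$. By \eqref{eq:T} and Jensen's inequality, $D\bar t+\bar t^{\,2}\le A_+^2$, so $\bar t\le r(A_+)A_+$. Since $r(A_+)\le\rho-cs^{-2/3}$ and $A_+/A_-=1+O(s^{-3/4})$, we get $\bar t/A_-\le\rho-cs^{-2/3}$. The derivative of $\cE$ along $x_k\mapsto(1+\epsilon)x_k$ is therefore
\[
2A_-\big[\lambda-(1-\tau_k)(1-\bar t/A_-)\big]<0 .
\]
This direction is feasible, which contradicts minimality. So $A_k>A_-$ for all $k$, and $X$ is a local minimizer of $\min_a\cE(\cdot,a)$. By the two parts of Lemma~\ref{lem:energy}, $\iota(X,a)$ is a local minimizer of $f$ in all the variables $(W,H,b)$.

\textbf{The loss of this minimizer.} Set
\[
V(A,B)=\log U(A,B)+\tfrac\lambda2(A+B)=\log M(\sqrt{AB})-\tfrac\rho2(A+B),\qquad V_0=V(A_\rho,A_\rho).
\]
Let $A=A_\rho+\alpha\sqrt D$ and $B=A_\rho+\beta\sqrt D$, with $\alpha,\beta$ bounded. Then $\sqrt{AB}=\frac{A+B}2-\frac{(\alpha-\beta)^2}{8\sigma^2}+o(1)$. By \eqref{eq:amos}, for $z=O(\sqrt D)$,
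\[
\log M(A_\rho+z)=\log M(A_\rho)+\rho z+\frac{(1-\rho^2)^2}{1+\rho^2}\,\frac{z^2}{2D}+o(1).
\]
Consequently, uniformly in bounded $\alpha,\beta$,
\begin{equation}\label{eq:V}
V(A,B)=V_0+\kappa_1(\alpha+\beta)^2-\kappa_2(\alpha-\beta)^2+o(1),\qquad \kappa_1=\frac{(1-\rho^2)^2}{8(1+\rho^2)}<\kappa_2=\frac{1-\rho^2}8 .
\end{equation}
Apply the last inequality of \eqref{eq:bessel} to $\Pi e_x$, where $\|x\|^2=A_\rho$. It gives $K\,\E_k\tau_kU(A_k,A_\rho)^2\le U(A_\rho,A_\rho)$. All $A_k$ equal $A_\rho+o(\sqrt D)$, so Jensen's inequality and \eqref{eq:V} yield
\[
f(\iota(X,a))=\E_k[\ell_k+\lambda A_k]\ge s+2\,\E_kV(A_k,A_\rho)-V_0=s+V_0-o(1).
\]

\textbf{A better configuration.} Fix a small $p>0$. Give $\lfloor pK\rfloor$ classes the squared norm $B_k=A_\rho-\sqrt D$, which is less than $A_-$, and give the others $B_k=A_-$. Choose the directions independently and uniformly. Put
\[
Z=K^{-2}\sum_{k,j}e^{V(B_k,B_j)},\qquad \tilde a_k^2=\frac{e^{\lambda B_k}}{KZ}.
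\]
With the weights $\tilde a$, the off-diagonal part of the first sum in \eqref{eq:energy} has mean at most $K$. So Lemma~\ref{lem:energy}(i) gives $f^\star\le s+\log Z+\max_k\tilde a_k^2$. By \eqref{eq:V},
\[
Ze^{-V_0}\to(1-p)^2+2p(1-p)e^{\kappa_1-\kappa_2}+p^2e^{4\kappa_1}.
\]
Since $\kappa_1<\kappa_2$, this limit is less than $1$ for small $p=p(\lambda)$. Finally, $\max_k\tilde a_k^2\le C/(K\,U(A_-,A_-))\to0$ by \eqref{eq:V} and \eqref{eq:inner}. Hence $f^\star\le s+V_0-c$ for large $K$, which completes the proof.
\end{proof}

\subsection{Supporting Lemma}

\begin{lemma}[The Shell Has No Holes]\label{lem:hole}
Let $\rho$ be smaller than a suitable absolute constant. Suppose that $A_-\le A_k\le A_+$ for all $k$, and that probability weights $\nu_k\le K^{-1+o(1)}$ satisfy
\[
\sum_{k\ne j}\nu_k\nu_j\,e^{t_{kj}}(Dt_{kj}+t_{kj}^2-A_kA_j)\le0 .
\]
Then, for large $K$, $\sum_j\nu_je^{\ip x{x_j}}\ge M(A_-)/2$ for every $x$ with $\|x\|^2=A_-$.
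\end{lemma}

\begin{proof}
Take an odd integer $m=s/20+O(1)$, and write $e^t=E(t)+T(t)$ with $E(t)=\sum_{i\le m}t^i/i!$. Then $T\ge0$ and $T''\ge0$ on $\R$. Also $E(2s)\le(2es/m)^m\le K^{0.24}$.

\emph{The remainder.} We first show that $tT'(t)\ge t^2T''(t)/(m+|t|)$. For $t>0$, this follows from
\[
T''=T'+t^{m-1}/(m-1)!\le(1+m/t)T' .
\]
For $t<0$, the integral form of the remainder shows that $T''(t)/t^{m-1}$ is positive and increasing. Hence $-T'(t)=\int_t^0T''\ge|t|T''(t)/m$, as required.

Now let $t^2\le AB\le A_+^2$. Since $A_+\le2s$ and $A_+^2\le2\sigma^2sD$, \eqref{eq:L} gives
\[
LT\ge D\,T''(t)\Big(\frac{t^2}{3s}-2\sigma^2s\Big).
\]
This is nonnegative for $|t|\ge3\sigma s$. For $|t|\le3\sigma s$, we have $T''(t)\le e^{3\sigma s}\big(3e\sigma s/(m-1)\big)^{m-1}\le K^{-3}$ if $\sigma$ is small. In all cases $LT\ge-DK^{-2}$.

\emph{The polynomial part.} Write $E(\ip xy)=\ip{\pi_x}{\pi_y}$, where $\pi_x=(x^{\otimes i}/\sqrt{i!})_{i\le m}$. Rotations act orthogonally on the span of the $\pi_x$, which as a representation is the space of polynomials of degree at most $m$. So $L$ acts on it with least positive eigenvalue $D$. Decompose $v=\sum_k\nu_k\pi_{x_k}$ as $v_0+v_1$, where $v_0$ is its rotation-invariant part. The hypothesis says that the weighted sum of $LE+LT$ over pairs $k\ne j$ is nonpositive. Therefore
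\[
D\|v_1\|^2\le\ip v{Lv}\le DK^{-2}+D\sum_k\nu_k^2A_kE'(A_k)\le DK^{-0.76+o(1)} .
\]
Since $\|\pi_x\|^2\le K^{0.24}$, we get $\ip{\pi_x}{v_1}=o(1)$.

Finally, let $\omega$ be uniform on the unit sphere. The odd moments of $\omega_1$ vanish, and $\E\,\omega_1^{2i}\le(2i-1)!!/d^i$. Since $A_j\ge A_-$ and $A_-^2/(2d)\le\sigma^2s$,
\[
\ip{\pi_x}{v_0}=\sum_j\nu_j\,\E\big[E(\sqrt{A_-A_j}\,\omega_1)\big]\ge\E\big[E(A_-\omega_1)\big]\ge M(A_-)-\sum_{i>m/2}\frac{(\sigma^2s)^i}{i!}.
\]
The last sum is $o(1)$ if $\sigma$ is small. Hence $\sum_j\nu_je^{\ip x{x_j}}\ge\ip{\pi_x}v\ge M(A_-)-o(1)$, and the lemma follows because $M\ge1$.
\end{proof}

\end{document}
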